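# Learning Price Sensitivities with Deep Discounts: Contextual Assortment and Pricing Under a Price Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller who offers up to $K\ge2$ of $N$ items in each of $T$ rounds. Buyers follow a multinomial logit model in which valuations and price sensitivities are linear in $d$ features. Optimal prices in this model are always positive. We ask whether a seller who is still learning gains anything from negative prices, and we show that the gain is polynomial in $d$. Let $L_0$ be the minimum price sensitivity and let $-M/L_0$ be the lowest allowed price. When only prices have to be chosen, the minimax regret is of order $(\sqrt T+\sqrt{dT/M}+d^{2/3}T^{1/3})/L_0$ up to logarithms, whereas nonnegative prices force regret $\sqrt{dT}/L_0$. When assortments and prices are chosen and only the sensitivities are unknown, the minimax regret with no floor is of order $d^{3/4}\sqrt T/L_0$, whereas nonnegative prices force regret $d\sqrt T/L_0$.

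## 1 INTRODUCTION

An online seller must learn how much buyers like each item and how strongly they react to its price. Erginbas, Courtade and Ramchandran (2025) model this with a multinomial logit (MNL) choice rule. An item with features $x$ and price $p$ has utility $\langle\psi^*,x\rangle-\langle\phi^*,x\rangle p$. They prove regret bounds $\tilde O(d\sqrt{KT}/L_0)$ and $\Omega(d\sqrt T/L_0)$.

Two details of that work motivate this one. First, its lower bound varies only the valuation parameter $\psi^*$, so it does not say what the sensitivity parameter $\phi^*$ costs to learn. Second, its model allows every real price, but its algorithm posts only positive ones. If prices are measured net of unit cost, a negative price is a sale below cost. This leads to our question:

**What does it cost to learn price sensitivities, and does it help to sell below cost?**

There are two natural ways to isolate this cost. We can remove the assortment decision and leave both parameters unknown. Or we can keep the assortment decision and reveal $\psi^*$. We answer the question in both settings, as a function of the price floor.

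### 1.1 Overview of the Algorithm

A deep discount on one item teaches the seller almost nothing, because everyone buys. Suppose instead that two items with sensitivities $\beta_i$ and $\beta_j$ are both discounted by an amount of order $m$. The buyer must still choose between them, and a relative error of $1/m$ in $\beta_i/\beta_j$ changes the odds by a constant factor. Measuring the ratio to accuracy $\eta$ therefore costs about $1/\eta$. At bounded prices it costs about $1/\eta^2$.

Such a comparison is informative only if the two discounts nearly balance. Our algorithm therefore doubles the depth in stages and uses each stage to balance the next. This recovers $\phi^*$ up to one scale factor. That single number is then estimated at the ordinary rate.

### 1.2 Contributions

- *Pricing.* We prove the rate $(\sqrt T+\sqrt{dT/M}+d^{2/3}T^{1/3})/L_0$ and a matching lower bound (Theorems 4.4 and 4.7). With no floor and $T\ge d^4$, this improves the best known rate by a factor of $\sqrt d$.
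- *Assortment and pricing with known valuations.* We prove the rate $(d^{3/4}\sqrt T+(dT)^{2/3}M^{-1/3})/L_0$. It is optimal whenever it is below $d\sqrt T/L_0$ (Theorems 4.5 and 4.8).
- *The full problem.* If the optimal assortments are stable under small changes of the parameter, regret $\tilde O(\sqrt T/L_0)$ is achievable for large $T$ with no floor (Corollary 4.6).
- *Necessity.* The gains vanish with nonnegative prices or with one slot. In particular, optimistic and Thompson sampling algorithms that post only positive prices are polynomially suboptimal in both settings.

**Remark 1.1.** These results use the linearity of utility at large discounts, as the model prescribes. The logarithmic factors are not optimized. We do not improve the worst case of the full problem, where learning $\psi^*$ already costs $d\sqrt T/L_0$.

### 1.3 Related Works

**Table 1.** Regret up to logarithmic factors and the dependence on the range of sensitivities.

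| | Problem | Prices posted | Upper bound | Lower bound |
|---|---|---|---|---|
| Erginbas et al. (2025) | joint | positive | $d\sqrt{KT}$ | $d\sqrt T$ |
| Zhang et al. (2026) | joint, or pricing | nonnegative | $\sqrt{dT\log N}$ | $\sqrt{dT}$ |
| Xu and Wang (2024) | pricing one item | nonnegative | $\sqrt{dT}$ | $\sqrt{dT}$ |
| This work | pricing, $K\ge2$ | real | $\sqrt T+d^{2/3}T^{1/3}$ | same |
| This work | joint, $\psi^*$ known, $K\ge 2$ | real | $d^{3/4}\sqrt T$ | same |

**Dynamic Assortment and Pricing.** The sharpest earlier bound for this model is that of Zhang et al. (2026). For one item, $\sqrt{dT}$ is the minimax rate (Xu and Wang, 2024; Zhao et al., 2024). Perivier and Goyal (2022) obtain $\tilde O(d\sqrt T)$ for MNL pricing with adversarial features. Javanmard et al. (2020) obtain $O(\log(Td)(\sqrt T+d\log T))$ under their own conditions on the feature distribution. Theorem 4.7 shows that nonnegative prices cannot give such a bound uniformly under our normalization. Dai et al. (2026) find a different benefit of a second option, using lotteries for one good without features.

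**Design of Choice Experiments.** The closest earlier idea is due to Kanninen (2002). Her optimal MNL designs put attributes at extreme values and use one attribute to balance the choice probabilities. Those designs are local, and their questions have no cost. In our setting the balance must be learned and the depth is paid for in revenue.

**Techniques.** Doubling the depth resembles phase estimation (Kitaev, 1995). Randomizing a price to linearize a binary response is the special regressor device of Lewbel (2000). Selecting tests from features alone follows Auer (2002) and Zanette et al. (2021). We also use a one-step correction (Bickel et al., 1993) and the uninformative price of Broder and Rusmevichientong (2012).

## 2 PROBLEM DEFINITION

**Notation.** We write $[N]=\{1,\dots,N\}$, $\|z\|_V^2=z^\top Vz$ and $\Lambda=\log(eK)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the parameter $\rho$ below in Sections 4.1–4.3 and their proofs, and are absolute elsewhere. The notation $\tilde O$ hides such constants and powers of $\log(2dKT/L_0)$. It hides no dependence on $N$ or $M$.

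In round $t$ the seller sees a catalog $X_t=(x_{t1},\dots,x_{tN})$ of vectors in the unit ball of $\mathbb R^d$. The seller offers a set $S_t$ of at most $K\le N$ items at prices
$$p_{ti}\ge -M/L_0,\qquad M\in[0,\infty],$$
and observes a choice $i_t\in S_t\cup\{0\}$. Erginbas et al. (2025) take $M=\infty$.

**Assumption 2.1 (MNL choice).** The unknown $\theta^*=(\psi^*,\phi^*)$ has norm at most one. Put $\alpha_{ti}=\langle\psi^*,x_{ti}\rangle$ and $\beta_{ti}=\langle\phi^*,x_{ti}\rangle\ge L_0$. The buyer picks $i\in S_t\cup\{0\}$ with probability $q_{ti}\propto e^{u_{ti}}$, where $u_{ti}=\alpha_{ti}-\beta_{ti}p_{ti}$ and $u_{t0}=0$.

The expected revenue is $R_t(S,p)=\sum_{i\in S}p_iq_{ti}$, and the regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(\max_{S,p}R_t(S,p)-R_t(S_t,p_t)\Big).$$

**Assumption 2.2 (One independent item).** The catalogs are i.i.d. with unknown law, and $x_{t1}$ is independent of $(x_{t2},\dots,x_{tN})$.

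This covers the i.i.d. features of Erginbas et al. (2025). It also covers fixed catalogs, and personalized catalogs that contain one item with fixed features.

**Assumption 2.3 (Rough scale).** The seller knows a number $\rho\ge1$ and a function $s\ge L_0$ such that $s(x_{ti})\le\beta_{ti}\le\rho\,s(x_{ti})$ almost surely.

The choice $s\equiv L_0$, $\rho=1/L_0$ is always valid. Our lower bounds have $\rho=3$, and Section 4.4 obtains $\rho=4$ from a short initialization.

## 3 ASSORTMENT AND PRICE OPTIMIZATION

We fix a round and drop $t$. The results of this section use only $|\alpha_i|\le1$ and $\beta_i\ge L_0$. Define
$$v_i(B)=\beta_i^{-1}e^{\alpha_i-\beta_iB-1},\qquad g(y)=e^{-y}-1+y.$$
For a nonempty assortment $S$, let $B_S$ solve $B=\sum_{i\in S}v_i(B)$. Put $p_i^*=B_S+1/\beta_i$ and $\mu=\max_{i\in S}1/\beta_i$. The optimality of $p^*$ is classical (Wang, 2012). We need a quantitative form.

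**Proposition 3.1 (Revenue loss).**

(a) With $y_i=\beta_i(p_i^*-p_i)$, every real price vector satisfies
$$B_S-R(S,p)=\sum_{i\in S}\frac{q_i}{\beta_i}g(y_i)=q_0\sum_{i\in S}v_i(B_S)e^{y_i}g(y_i).\tag{1}$$

(b) We have $\mu/9\le B_S\le\Lambda\mu$.

(c) For positive price vectors, put $\operatorname{dist}(p,p')=\max_{i\in S}|\log(p_i/p_i')|$. Then
$$|R(S,p)-R(S,p')|\le C\Lambda^2\mu\operatorname{dist}(p,p'),\qquad B_S-R(S,p)\le C\Lambda^3\mu\operatorname{dist}(p,p^*)^2.$$

In particular, a round with nonnegative prices has regret at most $\Lambda/L_0$.

We turn positive estimates $\hat\beta_i$ into offers in two ways.

**Rule A ($\alpha$ known).** Offer the optimal assortment and prices for $(\alpha,\hat\beta)$.

**Rule P ($S$ given).** Let $\hat q(p)$ be a forecast of the choice probabilities that is continuous in $p$. Put $p_i(B)=B+1/\hat\beta_i$ and $\hat\mu=\max_{i\in S}1/\hat\beta_i$. Let $\hat R(B)=\sum_{i\in S}p_i(B)\hat q_i(p(B))$. Post $p(B)$, where $B$ equals the projection of $\hat R(B)$ onto $[\hat\mu/18,\,2\Lambda\hat\mu]$. Such a $B$ exists by continuity.

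**Lemma 3.2 (Estimated sensitivities).**

(a) If $|\log(\hat\beta_i/\beta_i)-\lambda|\le\eta$ for all $i\in[N]$, then Rule A has regret at most $C\Lambda^3(\eta+\lambda^2)/L_0$.

(b) If $|\log(\hat\beta_i/\beta_i)|\le\eta$ for all $i\in S$, then Rule P earns at least $B_S-C\Lambda^{11}(\eta^2+\|\hat q-q\|_1^2)/L_0$. Here $\hat q$ and $q$ are evaluated at the posted prices.

Both results are proved in Appendix A.

## 4 ONLINE LEARNING

### 4.1 Forecasts and Paired Comparisons

Let $\ell=A\log(2dKT/L_0)$, where $A$ is a large enough constant depending on $\rho$. Put $\delta=e^{-\ell}$ and $w=26\rho\ell$. We normalize features by
$$s_{ti}=s(x_{ti}),\qquad z_{ti}=x_{ti}/s_{ti},\qquad b_{ti}=b(z_{ti}):=\langle\phi^*,z_{ti}\rangle\in[1,\rho].$$
We write $\operatorname{clip}$ for projection onto $[1/(2\rho),2\rho]$.

A *comparison* of item $i$ with an *anchor* item $a$ uses a depth $m\ge\ell$ and two guesses $f,f'\in[1/(2\rho),2\rho]$. Draw $k\in\{1,2\}$ and $\xi\in[-w,w]$ uniformly and independently. Offer $\{i,a\}$ at prices
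$$p_i=-\frac{km}{s_i},\qquad p_a=-\frac{kmf+\xi}{s_af'}.$$
Set $\chi=1$ if $i$ is bought and $\chi=-1$ otherwise, and record
$$Y=f+(-1)^k\,\frac{2w}{m}\,\chi.$$
Both prices are at least $-60\rho^2m/L_0$.

**Lemma 4.1 (Comparisons are linear).** Put $r=f'/b_a$. If $m|rb_i-f|\le10\rho\ell$, then $|\mathbb EY-rb_i|\le C\delta$.

The noise in $Y$ has size $w/m$, and the random choice of $k$ cancels the unknown valuations.

In all other rounds our prices lie in $[0,C\Lambda/L_0]$. For these rounds we keep a Bayesian forecast. Start from the uniform prior on the unit ball of $\mathbb R^{2d}$, update it on these rounds only, and let $\hat q_t$ be the posterior mean of the choice probabilities. The next bound is standard (Kakade and Ng, 2004; Foster et al., 2021).

**Lemma 4.2 (Forecast error).** With probability at least $1-\delta$, the sum of $\|\hat q_t-q_t\|_1^2$ over these rounds is at most $Cd\ell$.

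### 4.2 Algorithm

**Algorithm 1: Calibration.** The input is a block of $n\le T$ rounds and accuracies $1/T\le\eta\le\zeta\le1$. Set $J=\lceil\log_2(1/\eta)\rceil+2$ and $f_{-1}=f_0\equiv1$. For $j\ge1$ set
$$\varepsilon_j=\frac{2^{-j}}{4\rho},\qquad m_j=\min\Big\{2^j\ell,\frac{M}{60\rho^2}\Big\},\qquad\gamma_j=\frac{(\varepsilon_jm_j)^2}{96w^2\ell}.$$
Split the block into $J+1$ stages of $\lfloor n/(J+1)\rfloor$ rounds each.

1. *Comparison stages $j=1,\dots,J$.* For odd $j$, the tested group is $I_j=\{2,\dots,N\}$ and the anchor is $a=1$. For even $j$, they are $I_j=\{1\}$ and $a=2$. Start with $V_j=\delta^2I$.
   - In each round whose catalog passes all earlier stages, find the $i\in I_j$ that maximizes $\|z_{ti}\|^2_{V_j^{-1}}$.
   - If the maximum exceeds $\gamma_j$, compare $i$ with $a$ at depth $m_j$, with guesses $f_{j-2}(z_{ti})$ and $f_{j-1}(z_{ta})$. Then add $z_{ti}z_{ti}^\top$ to $V_j$.
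   - At the end, set $f_j(z)=\operatorname{clip}\big(z^\top V_j^{-1}\sum_hz_hY_h\big)$, where $h$ ranges over the comparisons of this stage. A catalog *passes* stage $j$ if $\|z_i\|_{V_j^{-1}}^2\le\gamma_j$ for all $i\in I_j$.

2. *Scale stage.* Write $f_{ti}=f_j(z_{ti})$ for the $j\in\{J-1,J\}$ with $i\in I_j$. Use the first $n_0=\lceil\ell(\zeta^{-2}+d/\zeta)\rceil$ rounds whose catalogs pass all $J$ stages.
   - Draw $k\in\{0,1\}$ uniformly and offer item 1 alone at price $k/(2\rho^2s_{t1}f_{t1})$.
   - Let $\pi$ be the projection of $\hat q_{t1}$ onto $[1/9,8/9]$, and record
   $$U=\log\frac{\pi}{1-\pi}+\frac{\mathbf 1\{i_t=1\}-\pi}{\pi(1-\pi)}.$$
   - At the end, set $\hat\tau=\operatorname{clip}\big(\frac{4\rho^2}{n_0}\sum(-1)^kU\big)$.

3. *Output.* A later catalog is *covered* if it passes all $J$ stages and the scale stage collected its $n_0$ observations. For a covered catalog, return $\hat\beta_{ti}=\hat\tau s_{ti}f_{ti}$.

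**Proposition 4.3 (Calibration).** Suppose $K\ge2$ and $M\ge60\rho^2\ell$. Put
$$\Gamma=C\ell^5\Big(\frac d\eta+\frac d{M\eta^2}+\frac1{\zeta^2}\Big).$$
Let $X$ be a fresh catalog, and let $S(X)$ be an assortment that depends only on $X$.

(a) The rounds used by Algorithm 1 have total regret at most $\Gamma/L_0$.

(b) The probability that $X$ is not covered is at most $\Gamma/n$.

(c) With probability at least $1-1/T$, either $X$ is not covered, or there is a $\lambda$ with $|\lambda|\le C\zeta$ such that
$$\Big|\log\frac{\hat\beta_i}{\beta_i}-\lambda\Big|\le\begin{cases}C\eta&\text{for all }i\in S(X),\\ C\eta\sqrt d&\text{for all }i\in[N].\end{cases}$$

*Proof (Sketch).* The anchor is independent of the tested item. Averaging Lemma 4.1 over the anchor therefore makes $\mathbb EY$ proportional to $b(z)$, with the same factor throughout a stage. Each stage is thus a linear regression, and it halves the error. See Appendix B for the full proof. ∎

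**Algorithm 2: Paired-discount learning.** Divide time into epochs of lengths $1,2,4,\dots$ and run a new copy of Algorithm 1 in each. In a round that this copy does not use, consult the output of the previous epoch. If the catalog is covered, apply Rule P or Rule A. Otherwise, or if there is no previous epoch, offer nothing.

### 4.3 Regret Analysis

Both theorems assume Assumptions 2.1–2.3, $K\ge2$, $T\ge d$ and $M\ge60\rho^2\ell$.

**Theorem 4.4 (Pricing).** Suppose $N=K$, or more generally that the seller is given a map from catalogs to optimal assortments. Then Algorithm 2 with Rule P and the accuracies in (6) satisfies
$$\mathcal R_T=\tilde O\Big(\frac1{L_0}\Big(\sqrt T+\sqrt{\frac{dT}M}+d^{2/3}T^{1/3}\Big)\Big).$$

**Theorem 4.5 (Known valuations).** Suppose $\psi^*$ is known, and let $N$ be arbitrary. Then Algorithm 2 with Rule A and the accuracies in (7) satisfies
$$\mathcal R_T=\tilde O\Big(\frac1{L_0}\Big(d^{3/4}\sqrt T+\frac{(dT)^{2/3}}{M^{1/3}}\Big)\Big).$$

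*Proof (Sketch).* We balance $\Gamma$ against $T\zeta^2$ for Rule P, and against $T(\eta\sqrt d+\zeta^2)$ for Rule A. See Appendix C. ∎

### 4.4 Extension to the Full Problem

Call an instance *$\nu$-separated* if, almost surely, every assortment that is optimal for a parameter within distance $\nu$ of $\theta^*$ is also optimal for $\theta^*$. This holds for some $\nu>0$ if there are finitely many catalogs and each has a unique optimal assortment.

**Corollary 4.6.** Replace Assumption 2.3 by $\frac1N\sum_i\mathbb E[x_{ti}x_{ti}^\top]\succeq\sigma_0I$ for some $\sigma_0>0$. Suppose $K\ge2$ and $M\ge960\ell$, with $\ell$ defined for $\rho=4$.

(a) If $T$ is large enough in terms of $(d,\sigma_0,L_0)$, the bounds of Theorems 4.4 and 4.5 are achievable with absolute constants.

(b) Suppose the instance is $\nu$-separated and $T$ is large enough in terms of $(d,\sigma_0,L_0,\nu)$. Then a seller who knows neither parameter and chooses both assortments and prices can achieve $\mathcal R_T=\tilde O\big(\sqrt{(1+d/M)T}/L_0\big)$.

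### 4.5 Regret Lower Bounds

Let $L_0\le1/4$, $d\ge3$ and $M\in[0,\infty]$. The instances below have $\beta_{ti}\in[L_0,3L_0]$ and $\mathbb E[x_{ti}x_{ti}^\top]\succeq I/(2d)$. Their features are i.i.d. over rounds and, unless stated otherwise, over items.

**Theorem 4.7.** Let $N=K$ and $T\ge d^3$. For every policy there is an instance with
$$\mathcal R_T\ge\frac c{\Lambda^3L_0}\Big(\sqrt T+\sqrt{\frac{dT}{1+M}}+d^{2/3}T^{1/3}\Big).$$
If $K=1$, or if all items in a round may share one random feature vector, there is an instance with $\mathcal R_T\ge c\sqrt{dT}/(\Lambda^3L_0)$ even when $M=\infty$.

The last claim shows that the independence in Assumption 2.2 cannot be dropped from Theorem 4.4.

**Theorem 4.8.** Let $N\ge KC^d$ and $T\ge d^2$. For every policy there is an instance with $\psi^*=0$ and
$$\mathcal R_T\ge\frac c{\Lambda L_0}\Big(d^{3/4}\sqrt T+\min\Big\{d\sqrt T,\frac{(dT)^{2/3}}{M^{1/3}}\Big\}\Big).$$
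If $K=1$, there is such an instance with $\mathcal R_T\ge cd\sqrt T/L_0$ even when $M=\infty$.

*Proof (Sketch).* A discount of depth $D$ costs order $D$. The information it yields grows at most like $D^2$ and never exceeds $\log(K+1)$. This bounds the information gained per unit of regret. See Appendix D. ∎

## 5 CONCLUSION

Prices that are optimal for no parameter can still be the cheapest experiments. With two slots, a seller who may sell below cost can learn the direction of $\phi^*$ at a cost linear in the precision, and only its length remains expensive. We determined how the resulting regret depends on the price floor. It remains open whether Theorem 4.5 extends to adversarial features, and how much of the gain survives when utility is only approximately linear in price.

## References

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3.

Bickel, P., Klaassen, C., Ritov, Y., and Wellner, J. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

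Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4).

Dai, Y., Lin, T., and Slivkins, A. (2026). The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345.

Erginbas, Y. E., Courtade, T. A., and Ramchandran, K. (2025). Online assortment and price optimization under contextual choice models. arXiv:2503.11819.

Foster, D., Kakade, S., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

Javanmard, A., Nazerzadeh, H., and Shao, S. (2020). Multi-product dynamic pricing in high-dimensions with heterogeneous price sensitivity. *ISIT*.

Kakade, S. and Ng, A. (2004). Online bounds for Bayesian algorithms. *NeurIPS*.

Kanninen, B. (2002). Optimal design for multinomial choice experiments. *Journal of Marketing Research*, 39(2).

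Kitaev, A. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics*, 97(1).

Perivier, N. and Goyal, V. (2022). Dynamic pricing and assortment under a contextual MNL demand. *NeurIPS*.

Wang, R. (2012). Capacitated assortment and price optimization under the multinomial logit model. *Operations Research Letters*, 40(6).

Xu, J. and Wang, Y.-X. (2024). Pricing with contextual elasticity and heteroscedastic valuation. *ICML*.

Zanette, A., Dong, K., Lee, J., and Brunskill, E. (2021). Design of experiments for stochastic contextual linear bandits. *NeurIPS*.

Zhang, Y., Han, Y., Shan, H., Blanchet, J., and Zhou, Z. (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.

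Zhao, Z., Jiang, F., and Yu, Y. (2024). Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.

## Appendix A. Properties of the Revenue Function

**Proof of Proposition 3.1.** For every real $B$,
$$R(S,p)-B=q_0\Big(\sum_{i\in S}(p_i-B)e^{u_i}-B\Big).\tag{2}$$

(a) Take $B=B_S=\sum_iv_i(B_S)$ in (2). Substitute $p_i-B_S=(1-y_i)/\beta_i$ and $e^{u_i}=\beta_iv_i(B_S)e^{y_i}$.

(b) Since $v_i>0$, the root $B_S$ increases with $S$. Selling the least sensitive item alone at price $\mu$ earns at least $\mu/(1+e^2)\ge\mu/9$. Next, $v_i(B)\le\mu e^{-B/\mu}$ for $B\ge0$. Thus $B_S/\mu\le Ke^{-B_S/\mu}$, which forces $B_S\le\Lambda\mu$.

(c) Since $q_i\le e^{1-\beta_ip_i}$, splitting at $\beta_ip_i=6\Lambda$ gives
$$\sum_{i\in S:\,p_i\ge0}q_i(\beta_ip_i)^k\le C\Lambda^k,\qquad k=1,2,3.\tag{3}$$
Move the prices along a path $p_ie^{\tau a_i}$ with $|a_i|\le a$. Taking moments under the choice probabilities, with $p_0=0$,
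$$R'=\mathbb E\dot p+\operatorname{Cov}(p,\dot u),$$
$$R''=\mathbb E\ddot p+2\operatorname{Cov}(\dot p,\dot u)+\operatorname{Cov}(p,\ddot u)+\mathbb E[(p-\mathbb Ep)(\dot u-\mathbb E\dot u)^2].$$
The $k$-th derivatives of $p_i$ and $u_i$ are bounded by $a^kp_i$ and $a^k\beta_ip_i$. Also $p_i\le\mu\beta_ip_i$. So (3) gives $|R'|\le C\Lambda^2\mu a$ and $|R''|\le C\Lambda^3\mu a^2$. Finally, $R'=0$ at $p^*$. ∎

**Proof of Lemma 3.2.** Both rules post positive prices, so both claims are trivial if $\eta>\log2$. Assume $\eta\le\log 2$.

(a) Let $\tilde R$ be the revenue function for $(\alpha,\hat\beta)$, with maximizer $(\hat S,\hat p)$. Its choice probabilities at $p$ equal the true ones at $p_i'=p_i\hat\beta_i/\beta_i$. For positive prices this gives
$$e^{-\lambda-\eta}R(S,p')\le\tilde R(S,p)\le e^{-\lambda+\eta}R(S,p').$$
Hence $\max\tilde R\ge e^{-\lambda-\eta}\max R$. Put $\tilde p_i=\hat p_i\beta_i/\hat\beta_i$. Apply Proposition 3.1(c) to $\tilde R$, using $1/\hat\beta_i\le e^{\eta-\lambda}/L_0$:
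$$R(\hat S,\hat p)\ge e^{\lambda-\eta}\tilde R(\hat S,\tilde p)\ge e^{-2\eta}\max R-C\Lambda^3(|\lambda|+\eta)^2/L_0.$$
The claim follows because $\max R\le\Lambda/L_0$.

(b) The interval in Rule P contains $B_S$, and the chosen $B$ is at least $\mu/36$. Let $R^\circ$ and $q^\circ$ be the true revenue and probabilities at the prices $B+1/\beta_i$.

If $B>B_S$, the projection property gives $\hat R(B)\ge B$. Since $R^\circ\le B_S$, we get $B-B_S\le\hat R(B)-R^\circ$.

If $B<B_S$, then $\hat R(B)\le B$. Also $\sum_iv_i(B)\ge B_S$, so (2) gives
$$R^\circ-B\ge(1-B/B_S)\sum_{i\in S}q_i^\circ/\beta_i.$$
We have $1/q_0^\circ=1+\sum_i\beta_iv_i(B)\ge1+B_S/\mu$, so $\sum_{i\in S}q_i^\circ\ge1/10$. By (3), $\sum_iq_i^\circ\beta_i\le C\Lambda/B\le C\Lambda/\mu$. Cauchy–Schwarz then gives $\sum_iq_i^\circ/\beta_i\ge c\mu/\Lambda$. Therefore $B_S-B\le C\Lambda^2(R^\circ-\hat R(B))$.

In both cases, Proposition 3.1(c) and $p_i(B)\le6\Lambda\mu$ yield
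$$|B-B_S|\le C\Lambda^2|R^\circ-\hat R(B)|\le C\Lambda^4\mu\,(\eta+\|\hat q-q\|_1).$$
Since $\operatorname{dist}(p(B),p^*)\le\eta+36|B-B_S|/\mu$, a second use of Proposition 3.1(c) finishes the proof. ∎

## Appendix B. Proof of Proposition 4.3 (Calibration)

**Cost.** Each comparison in stage $j$ multiplies $\det V_j$ by at least $1+\gamma_j$, and $\gamma_j\le1$. The determinant stays between $\delta^{2d}$ and $(\delta^2+T/L_0^2)^d$. So the stage has at most $n_j=Cd\ell/\gamma_j$ comparisons. Each respects the floor and has regret at most $Cm_j/L_0$. Moreover,
$$n_jm_j\le Cd\ell^4\,4^j/m_j\le Cd\ell^4(2^j+4^j/M).$$
The scale stage costs at most $n_0\Lambda/L_0$. Summing proves (a).

**Coverage.** Let $n'=\lfloor n/(J+1)\rfloor$. If $n'<2n_0$, then $n\le\Gamma$ and (b) is trivial, so assume otherwise.

Let $P_j$ be the probability, given the block, that stage $j$ is the first stage a fresh catalog fails. During stage $j$ the matrix $V_j$ only grows. Each round of the stage therefore triggers a comparison with conditional probability at least $P_j$, and so $\mathbb EP_j\le n_j/n'$.

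The scale stage is incomplete only if more than half of its catalogs fail some stage. By Markov's inequality this has probability at most $2\sum_j\mathbb EP_j$. The total is at most $3\sum_jn_j/n'\le\Gamma/n$, which proves (b).

**Conditioning on the design.** Passing stages $1,\dots,j-1$ is the conjunction of a condition on item 1 and a condition on items $2,\dots,N$. For every round of every comparison stage $j$, reveal the features of the group $I_j$. Of the other group, reveal only whether it meets its condition. Call this information $\mathcal D$.

By induction over rounds, $\mathcal D$ determines all the matrices $V_j$, the comparison times and the tested vectors. By Assumption 2.2, the anchor vectors in the comparisons are independent given $\mathcal D$. Those of stage $j$ have a common law $Q_j$. We condition on $\mathcal D$ throughout the next step.

For $j\ge1$, call $z$ *$j$-admissible* if $b(z)\in[1,\rho]$ and $\|z\|_{V_j^{-1}}^2\le\gamma_j$. Every vector tested in stage $j+2$ is $j$-admissible, and so is $Q_{j+1}$-almost every vector.

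**Induction over stages.** Put $r_{-1}=r_0=\varepsilon_{-1}=\varepsilon_0=1$. Say that $f_j$ is *accurate* at $z$ if
$$|f_j(z)/b(z)-r_j|\le\varepsilon_j.$$
For $j\ge1$, define $r_j$ as the mean of $f_{j-1}(z)/b(z)$ under $Q_j$, conditioned on $f_{j-1}$ being accurate at $z$. Then $r_1\in[1/\rho,1]$ and $|r_j-r_{j-1}|\le\varepsilon_{j-1}$. Hence $r_j\in[3/(4\rho),5/4]$.

Let $\mathcal E_j$ be the event that $f_j$ is accurate at all vectors tested in stage $j+2$, and on a set of $Q_{j+1}$-measure at least $1-\delta$. Conditions that refer to stages beyond $J$ are omitted. The functions $f_{-1}$ and $f_0$ are accurate everywhere.

Fix $j\ge1$. Condition also on the comparisons of earlier stages, and suppose the earlier events $\mathcal E$ hold. For a comparison with an accurate anchor, in the notation of Lemma 4.1,
$$|rb_i-f|\le\rho(\varepsilon_{j-1}+2\varepsilon_{j-2})\le10\rho\,2^{-j}.$$
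Since $m_j\le2^j\ell$, the lemma applies. Inaccurate anchors have probability at most $\delta$, and $|Y|\le C$ always. So the observations $Y_h$ of the stage are independent, each lies in a fixed interval of length $4w/m_j$, and
$$|\mathbb EY_h-r_jb(z_h)|\le C\delta.$$

Let $z$ be $j$-admissible and put $a_h=z^\top V_j^{-1}z_h$. Then $\sum_ha_h^2\le\gamma_j$. Before clipping, $f_j(z)-r_jb(z)$ equals
$$\sum_ha_h(Y_h-\mathbb EY_h)+\sum_ha_h\big(\mathbb EY_h-r_jb(z_h)\big)-\delta^2r_jz^\top V_j^{-1}\phi^*.$$
The last two terms total at most $C\sqrt T\delta$ in absolute value. This is at most $\varepsilon_j/2$ when $A$ is large. By Hoeffding's inequality, the first term exceeds $\varepsilon_j/2$ in absolute value with probability at most
$$2\exp\Big(-\frac{\varepsilon_j^2m_j^2}{32w^2\gamma_j}\Big)=2\delta^3.$$
Clipping only reduces the error, and $b(z)\ge1$. Thus for each fixed $j$-admissible $z$,
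$$\Pr(f_j\text{ is not accurate at }z)\le\delta^2.\tag{4}$$
A union bound and Markov's inequality show that $\mathcal E_j$ fails with probability at most $T\delta^2+\delta\le2\delta$. This completes the induction.

For a uniform bound, note that the first term is at most
$$\sqrt{\gamma_j}\,\Big\|V_j^{-1/2}\sum_hz_h(Y_h-\mathbb EY_h)\Big\|.$$
Apply the same Hoeffding bound, at level $\sqrt d\,\varepsilon_j/2$, to each point of a $\frac12$-net of the unit sphere of size at most $5^d$. Except with probability $2\cdot5^d\delta^{3d}\le\delta^2$, we get
$$|f_j(z)/b(z)-r_j|\le2\sqrt d\,\varepsilon_j\quad\text{for all }j\text{-admissible }z.\tag{5}$$

Later catalogs are independent of the comparison stages. So (4), for $j\in\{J-1,J\}$, applies to item 1 in the rounds used by the scale stage. It also applies to the items of $S(X)$ when $X$ passes all stages. Outside an event of probability $(T+K)\delta^2$, all these items satisfy $|f_{ti}/b_{ti}-r_J|\le C\eta$. By (5), every item of a passing catalog satisfies $|f_{ti}/b_{ti}-r_J|\le C\eta\sqrt d$.

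**The scale.** In the scale stage the utility is $u=\alpha_{t1}-kb_{t1}/(2\rho^2f_{t1})\in[-2,1]$, so $q_{t1}\in[1/9,8/9]$. Taylor's theorem for the logit function shows that, given the offer,
$$|\mathbb EU-u|\le C(\hat q_{t1}-q_{t1})^2.$$
The mean of $4\rho^2(-1)^ku$ over $k$ is $b_{t1}/f_{t1}$. Both $U$ and $u$ are bounded. By Azuma's inequality and Lemma 4.2, except with probability $C\delta$, a completed stage has
$$\Big|\frac{4\rho^2}{n_0}\sum(-1)^kU-\frac1{n_0}\sum\frac{b_{t1}}{f_{t1}}\Big|\le C\Big(\sqrt{\frac\ell{n_0}}+\frac{d\ell}{n_0}\Big)\le C\zeta.$$
Hence $|\hat\tau-1/r_J|\le C\zeta$. Take $\lambda=\log(\hat\tau r_J)$. Then
$$\log(\hat\beta_{ti}/\beta_{ti})-\lambda=\log(f_{ti}/b_{ti})-\log r_J.$$
Both $f_{ti}/b_{ti}$ and $r_J$ are bounded below by a positive constant, so the bounds in (c) follow. The failure probabilities sum to at most $C(J+T+K)\delta\le1/T$. ∎

### B.1 Proofs for Technical Lemmas

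**Proof of Lemma 4.1.** We have $u_i-u_a=(\xi_k-\xi)/r$, where
$$\xi_k=r(\alpha_i-\alpha_a)+km(rb_i-f).$$
Since $r\le2\rho$, we get $|\xi_k|\le24\rho\ell$ and $w-|\xi_k|\ge r\ell$. Also $q_0\le e^{-u_i}\le e^{1-m}\le e\delta$. Because $\tanh$ is odd,
$$\mathbb E[\chi\mid k]=\frac1{2w}\int_{w-\xi_k}^{w+\xi_k}\tanh\frac y{2r}\,dy+O(\delta)=\frac{\xi_k}w+O(\delta).$$
Using $w/m\le26\rho$, we conclude that $\mathbb EY=f+(\xi_2-\xi_1)/m+O(\delta)=rb_i+O(\delta)$. ∎

**Proof of Lemma 4.2.** Let $P=C\Lambda/L_0$ bound the prices. Each log-probability is $2(1+P)$-Lipschitz in $\theta$. Put $\tau=1/(4T(1+P))$. The ball of radius $\tau$ around $(1-\tau)\theta^*$ has prior mass $\tau^{2d}$ and lies within $2\tau$ of $\theta^*$. Therefore
$$\prod_t\hat q_{ti_t}/q_{ti_t}\ge\tau^{2d}/e.$$
Put $H_t=\sum_i\sqrt{\hat q_{ti}q_{ti}}\le\exp(-\|\hat q_t-q_t\|_1^2/8)$. The product $\prod_tH_t^{-1}\sqrt{\hat q_{ti_t}/q_{ti_t}}$ has mean one, so it is at most $1/\delta$ with probability at least $1-\delta$. Taking logarithms proves the claim. ∎

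## Appendix C. Proofs of the Regret Upper Bounds

There are $O(\log T)$ epochs. In each, calibration costs at most $\Gamma/L_0$. By Proposition 4.3(b), each has at most $2\Gamma$ uncovered rounds in expectation. Over the whole horizon, the conclusion of Proposition 4.3(c) fails in at most one round in expectation. Together these rounds contribute $\tilde O(\Gamma/L_0)$.

**Proof of Theorem 4.4.** Take
$$\eta=\zeta=\max\big\{T^{-1/4},\ (d/(MT))^{1/4},\ (d/T)^{1/3}\big\}.\tag{6}$$
By Lemmas 3.2(b) and 4.2, the remaining rounds cost $\tilde O((T\eta^2+d)/L_0)$. Each of $d$, $d/\eta$, $d/(M\eta^2)$ and $\eta^{-2}$ is at most $T\eta^2$. So $\mathcal R_T=\tilde O(T\eta^2/L_0)$. ∎

**Proof of Theorem 4.5.** Take
$$\eta=\max\big\{d^{1/4}T^{-1/2},\ (\sqrt d/(MT))^{1/3}\big\},\qquad\zeta=\sqrt\eta.\tag{7}$$
By Lemma 3.2(a), the remaining rounds cost $\tilde O(T\eta\sqrt d/L_0)$. Each of $d/\eta$, $d/(M\eta^2)$ and $\zeta^{-2}$ is at most $T\eta\sqrt d$. So $\mathcal R_T=\tilde O(T\eta\sqrt d/L_0)$. ∎

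**Proof of Corollary 4.6.** For $T_0=\lceil\sqrt T\rceil$ rounds, offer one uniformly random item at a price drawn uniformly from $\{0,1\}$. This costs at most $T_0\Lambda/L_0$. Let $\tilde\theta=(\tilde\psi,\tilde\phi)$ maximize the likelihood over the unit ball.

The regressor $(x,-px)$ has second moment at least $\sigma_0I/6$, and utilities are bounded on the ball. Apply Hoeffding's inequality entrywise to the Gram matrix and to the score. For large $T$, with probability at least $1-1/T$, the average negative log-likelihood is $c\sigma_0$-strongly convex on the ball, and its gradient at $\theta^*$ has norm at most $C\sqrt{d\log(2dT)/T_0}$. Hence for large $T$ we have $\|\tilde\theta-\theta^*\|\le L_0/2$, and in case (b) also $\|\tilde\theta-\theta^*\|\le\nu$.

Then $s(x)=\max\{L_0,\langle\tilde\phi,x\rangle/2\}$ satisfies Assumption 2.3 with $\rho=4$. This gives (a). For (b), use the assortments that are optimal for $\tilde\theta$ and apply Theorem 4.4, noting that $d^{2/3}T^{1/3}\le\sqrt T$ when $T\ge d^4$.

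The cost bound in Appendix B uses only $s\ge L_0$. So a failed initialization adds only $O(\Lambda/L_0)$ to these bounds on expected regret. ∎

## Appendix D. Proofs of the Regret Lower Bounds

### D.1 Common Setup

We measure prices and revenue in units of $1/(2L_0)$, so the floor is $-2M$. All sensitivities below lie in $[1/2,3/2]$ in these units. Put $n=d-1$ and $x_{ti}=(1,\omega_{ti})/\sqrt2$, where $\omega_{ti}\in\mathbb R^n$ is a unit vector.

We draw the parameter from a prior. Let $\Delta_t$ be the regret of round $t$, and let $\mathcal R=\mathbb E\sum_t\Delta_t$ be the Bayes regret. Let $\mathcal H$ be the full history, including the policy's random seed. Let $D_t=\max\{0,\max_{i\in S_t}(-p_{ti})\}\le2M$ be the depth of the offer.

There is an absolute constant $C_0$ such that
$$D_t\ge C_0\Lambda\quad\Longrightarrow\quad\Delta_t\ge D_t/24.\tag{8}$$
Indeed, the cheapest item has utility at least $D_t/2-1$. Every option with price at least $-D_t/6$, including no purchase, has utility at most $1+D_t/4$. These options have total probability at most $(K+1)e^{2-D_t/4}\le1/2$. Since $pe^{1-p/2}\le2$, positive prices bring in at most $2Ke^{1-D_t/2}\le1$. So the revenue is at most $1-D_t/12$.

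### D.2 Proof of Theorem 4.7

**Construction.** Let $B_0$ solve $B_0=Ke^{-B_0-1}$, and put $\bar p=B_0+1\le2\Lambda$. Let $\omega_{ti}$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$. We use utilities
$$u_{ti}=-p_{ti}+\epsilon\varsigma_{ti}(\bar p-p_{ti}),\qquad\varsigma_{ti}\in\{\pm1\}.$$
The signs $\varsigma_{ti}$ depend on a uniformly random $\sigma\in\{\pm1\}^{n'}$ in one of three ways.

- (I) The $\omega_{ti}$ are independent, $n'=n$, and $\varsigma_{ti}=\langle\sigma,\omega_{ti}\rangle$.
- (II) The $\omega_{ti}$ are independent, $n'=1$, and $\varsigma_{ti}=\sigma$.
- (III) As in (I), except that all items of a round share one $\omega_t$.

These utilities are linear in the features. We will take $\epsilon\le c/(\Lambda\sqrt{n'})$ with $c$ small. Together with $L_0\le1/4$, this gives $\|\theta^*\|\le1$.

**Wrong signs cause regret.** With $a=\epsilon\varsigma_i$ we have
$$v_i(B_0)=\frac{B_0}K\cdot\frac{e^a}{1+a}\in\frac{B_0}K\,[1,1+\epsilon^2].$$
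So the optimal revenue $B$ lies in $[B_0,B_0(1+\epsilon^2)]$. It follows that $v_i(B)\ge c/K$ and
$$\epsilon/2\le\varsigma_i(\bar p-p_i^*)\le2\epsilon.$$

Treat an item that is not offered as having price $+\infty$. Let $W_t$ count the items with $\varsigma_i(\bar p-p_i)\le0$. Each of them has $|y_i|\ge\epsilon/4$.

Put $h(y)=e^yg(y)$, with $h(-\infty)=1$, and $H=\sum_iv_i(B)h(y_i)$. Then $H\ge c\epsilon^2W_t/K$. Since $e^y\le e^2+h(y)$, we also have $1/q_0\le C\Lambda+2H$. Identity (1) now gives
$$\Delta_t=q_0H\ge\frac{c\epsilon^2W_t}{\Lambda K}.\tag{9}$$

**Information costs regret.** Let $q^0$ be the choice probabilities at the same offer with $\epsilon=0$. Put $a_i=\epsilon\varsigma_i(\bar p-p_i)$ and $a_0=0$. Then
$$\mathrm{KL}(q\|q^0)=\mathbb E_qa+\log\mathbb E_qe^{-a}\le\sum_{i\in S_t}q_ig(a_i).$$
Since $|a_i|\le2\epsilon(|y_i|+\epsilon)$, we have $g(a_i)\le C\epsilon^2(y_i^2+\epsilon^2)e^{2\epsilon|y_i|}$.

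Suppose $D_t\le1/\epsilon$. For $y_i\ge0$, use $y_i\le C(\Lambda+D_t)\le C/\epsilon$ and $y^2\le(2+y)g(y)$. For $y_i<0$, use $(y^2+\epsilon^2)e^{|y|/2}\le C(g(y)+\epsilon^2)$. By (1), $\sum_{i\in S_t}q_ig(y_i)\le\frac32\Delta_t$. Therefore
$$\mathrm{KL}(q\|q^0)\le C\epsilon^2(\Lambda+D_t)(\Delta_t+\epsilon^2).\tag{10}$$

In family (I), if $D_t>1/\epsilon$, we compare $q$ with the uniform law on $S_t\cup\{0\}$ instead. The divergence is at most $\log(K+1)\le\Lambda\le24\Lambda\epsilon\Delta_t$ by (8). This case arises only when $\epsilon\le2M\epsilon^2$.

In families (II) and (III), we use (10) when $D_t\le C_0\Lambda$. For deeper offers, recall that all items share one sign. The utilities $u_i^a=-p_i+a(\bar p-p_i)$, with $|a|\le\epsilon$, form a one-parameter exponential family. Its sufficient statistic is
$$(\bar p-p_i)\mathbf 1\{i\ne0\}=\frac{u_i^a+\bar p\,\mathbf 1\{i\ne0\}}{1+a}.$$
Under $q^a$ we have $\operatorname{Var}(u^a)\le\sum_iq_i^a\log^2q_i^a\le C\Lambda^2$. So the statistic has variance at most $C\Lambda^2$ for every such $a$. By (8), $\mathrm{KL}(q\|q^0)\le C\Lambda^2\epsilon^2\le C\Lambda\epsilon^2\Delta_t$.

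Each reference law depends only on the offer. The chain rule for mutual information therefore gives
$$I(\sigma;\mathcal H)\le\kappa(\mathcal R+T\epsilon^2),\qquad\kappa=\begin{cases}C\Lambda\min\{\epsilon,(1+M)\epsilon^2\}&\text{in (I)},\\ C\Lambda\epsilon^2&\text{in (II) and (III)}.\end{cases}$$

**Conclusion.** In (I), take $\epsilon=\frac c\Lambda\max\{(d/T)^{1/3},(d/((1+M)T))^{1/4}\}$. In (II) and (III), take $\epsilon=\frac c\Lambda(n'/T)^{1/4}$. Since $T\ge d^3$, the required bound on $\epsilon$ holds. For small $c$ we also have $\kappa T\epsilon^2\le n'/16$.

If $I(\sigma;\mathcal H)\ge n'/8$, then $\mathcal R\ge T\epsilon^2$.

Otherwise, let $\pi_k$ be the Bayes error for $\sigma_k$ given $\mathcal H$. The signs are independent, so the inequalities of Fano and Pinsker give $\sum_k2(\frac12-\pi_k)^2\le I(\sigma;\mathcal H)$. The average of the $\pi_k$ is thus at least $1/4$.

The catalog $X_t$ is independent of $\sigma$ and of the past. Given $X_t$, the sign of $\bar p-p_{ti}$ is a guess of one coordinate of $\sigma$ based on the past. The index of that coordinate is uniformly distributed. Hence $\mathbb EW_t\ge K/4$, and (9) gives $\mathcal R\ge cT\epsilon^2/\Lambda$.

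Families (I) and (II) prove the first claim. Family (III), which coincides with (I) when $K=1$, proves the second. ∎

### D.3 Proof of Theorem 4.8

**Construction.** Let $\vartheta$ and all $\omega_{ti}$ be independent and uniform on the unit sphere of $\mathbb R^n$. Put $\alpha_{ti}=0$ and $\beta_{ti}=1-\epsilon\langle\vartheta,\omega_{ti}\rangle$, where
$$\epsilon=\frac c\Lambda\min\Big\{\frac d{\sqrt T},\ \max\Big\{\frac{d^{3/4}}{\sqrt T},\Big(\frac{d^2}{MT}\Big)^{1/3}\Big\}\Big\}\le\frac c\Lambda.$$
It suffices to show that $\mathcal R\ge cT\epsilon$.

**An information bound.** The choice model is defined for all $\|\vartheta\|\le2$. On that ball, the Laplacian in $\vartheta$ of each negative log-probability is the trace of $\operatorname{Cov}_q(\epsilon p_i\omega_i)$. By (3), it is at most
$$E_t:=C\epsilon^2(\Lambda+D_t)^2.$$
Call round $t$ *light* if $E_t/(2n)\le\Lambda$, and *heavy* otherwise.

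Define a law $Q$ on histories as follows. Draw $\vartheta'$ uniformly from the ball of radius 2 and run the policy. Answer light rounds according to $\vartheta'$, and answer heavy rounds uniformly at random.

Fix a history. Let $F$ be the negative log-likelihood of its light rounds, and let $E$ be the sum of $E_t$ over those rounds. The function $F(\cdot)-E\|\cdot-\vartheta\|^2/(2n)$ is superharmonic. So the average of $F$ over the unit ball centered at $\vartheta$ is at most $F(\vartheta)+E/(2n)$. That ball has probability $2^{-n}$ under the law of $\vartheta'$. Jensen's inequality gives
$$\mathbb E_{\vartheta'}e^{-F(\vartheta')}\ge2^{-n}e^{-F(\vartheta)-E/(2n)}.$$
Let $P_\vartheta$ be the true law of the history. Each heavy round contributes a factor of at most $K+1\le e^\Lambda$ to $dP_\vartheta/dQ$. Therefore
$$I(\vartheta;\mathcal H)\le\mathbb E\log\frac{dP_\vartheta}{dQ}\le n\log2+\mathbb E\sum_t\min\Big\{\Lambda,\frac{E_t}{2n}\Big\}.\tag{11}$$

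A round with $D_t<C_0\Lambda$ contributes at most $C\epsilon^2\Lambda^2/n$ to (11). For other rounds, use (8), $D_t\le2M$ and $\min\{a,b\}\le\sqrt{ab}$. Each contributes at most $\kappa\Delta_t$, where
$$\kappa=C\min\{\Lambda\epsilon/\sqrt n,\ M\epsilon^2/n\}.$$
For small $c$, our choice of $\epsilon$ gives $C\epsilon^2\Lambda^2T/n\le n/10$ and $\kappa T\epsilon\le n/10$. So either $\mathcal R\ge T\epsilon$ and we are done, or $I(\vartheta;\mathcal H)\le n$. Assume the latter.

**Many slots are filled badly.** Put $r=e^{-6}$. Call one of the $K$ slots of an offer *bad* if it is empty or its item has $\|\omega-\vartheta\|>r$. Pick a round and a slot uniformly at random. Let $\hat\omega$ be the vector in that slot, or a fixed unit vector if it is empty.

A spherical cap of radius $r$ has measure at most $r^{n-1}$. If $\Pr(\|\hat\omega-\vartheta\|\le r)\ge1/2$, data processing would give
$$I(\vartheta;\mathcal H)\ge3(n-1)-\log2>n.$$
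So the slot is bad with probability above $1/2$. It follows that, with probability at least $1/3$, a random round has at least $K/4$ bad slots.

**Bad slots cost revenue.** Put $\beta_*=1-\epsilon$, so that $\beta_i=\beta_*+\frac\epsilon2\|\omega_i-\vartheta\|^2$. A bad item has $\beta_i\ge\beta_*(1+a)$, where $a=\epsilon r^2/2$.

Let $S$ be a nonempty offer with at least $K/4$ bad slots. Put $B=\beta_*B_S\le B_0$, with $B_0$ as in D.2. The fixed point equation and $a(1+B)\le1$ give
$$Be^B\le B_0e^{B_0}\Big(\frac34+\frac{e^{-aB}}{4(1+a)}\Big)\le B_0e^{B_0}\Big(1-\frac{a(1+B)}{16}\Big).$$
Taking logarithms yields $(B_0-B)(1+1/B)\ge a(1+B)/16$, that is, $B\le B_0/(1+a/16)$. So any offer with at least $K/4$ bad slots earns at most
$$\frac{B_0}{\beta_*}\Big(1-\frac{\epsilon r^2}{64}\Big).$$

A cap of radius $r/16$ has measure at least $(r/48)^n$. Since $N\ge KC^d$, Chebyshev's inequality shows that with probability at least $0.9$ a catalog has $K$ items within $r/16$ of $\vartheta$. The optimal revenue is then at least
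$$\frac{B_0}{\beta_*}\Big(1-\frac{\epsilon r^2}{256}\Big).$$
Since $B_0\ge1/9$, a random round has regret at least $c\epsilon$ with probability at least $1/3-1/10$. Hence $\mathcal R\ge cT\epsilon$.

**One slot.** If $K=1$, the Laplacian equals $\epsilon^2p^2q(1-q)\le C\epsilon^2$ at every price. We may then take $E_t=C\epsilon^2$ and $\epsilon=cd/\sqrt T$. Inequality (11) gives $I(\vartheta;\mathcal H)\le n$ directly, and the rest of the proof is unchanged. ∎
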